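# An Accelerated ADMM with Indefinite Proximal Terms for Separable Convex Optimization: Nonergodic Rates and Sharp Proximal Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Nesterov-type accelerated ADMM for two-block linearly constrained convex problems, assuming only that a KKT point exists and that the subproblems are solvable. Its indefinite proximal term is centered at the extrapolated point and grows with the penalty parameter. For the linearized version, we prove a nonergodic $O(1/K)$ rate in objective value and feasibility when the usual proximal parameter is multiplied by any $\tau\ge 3/4$. With a suitably under-relaxed multiplier, any $\tau>1/2$ is allowed. Adding a fixed positive definite proximal term centered at the last iterate improves both rates to $o(1/K)$ and makes $(Ax_k,y_k,\lambda_k)$ converge. Without this added term, both ranges of $\tau$ are exact. We also show that, with at least two constraints, the accelerated method of Liu, Chen, Zheng, Zhang and Wan admits a uniform $O(1/K)$ bound if and only if its proximal matrix is positive semidefinite.

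**Keywords.** Accelerated ADMM; Indefinite proximal term; Nonergodic convergence rate; Separable convex optimization; Sharp threshold.

## 1. Introduction

This paper concerns the problem
$$\min\{f(x)+g(y)\mid Ax+By=b\},\tag{1.1}$$
where $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, $b\in\mathbb R^m$, and $f,g$ are proper, convex and lower semicontinuous. Set constraints are included in $f$ and $g$ as indicator functions. We write $\|y\|_M^2=\langle y,My\rangle$ for any symmetric matrix $M$.

For the alternating direction method of multipliers (ADMM) with penalty $\beta>0$, the ergodic rate is $O(1/K)$ [1], whereas the last iterate has only the rate $o(1/\sqrt K)$ [2]. The $y$-subproblem is often linearized by a proximal term with matrix
$$P=\tau\beta\|B\|^2I-\beta B^\top B.\tag{1.2}$$
A smaller $\tau$ gives a longer step, but $P\succeq0$ requires $\tau\ge1$. He, Ma and Yuan [3] showed that $3/4$ is the optimal lower bound on $\tau$ for the unaccelerated method, and they obtained an ergodic $O(1/K)$ rate. Relaxed multiplier steps are treated in [4, 5].

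Li and Lin [6] obtained a nonergodic $O(1/K)$ rate by combining extrapolation with a growing penalty. Fix $\gamma\in(0,1)$, let $y_{-1}=y_0$, and put
$$t_k=1+k(1-\gamma),\qquad v_k=y_k+\frac{t_{k-1}-1}{t_k}(y_k-y_{k-1}),\qquad r_k=Ax_k+By_k-b.$$
Liu, Chen, Zheng, Zhang and Wan [7] added a proximal term to this method:
$$\begin{cases}
x_{k+1}\in\arg\min_x\big\{f(x)+\langle\lambda_k,Ax\rangle+\frac{\beta t_k}2\|Ax+Bv_k-b\|^2\big\},\\
y_{k+1}\in\arg\min_y\big\{g(y)+\langle\lambda_k,By\rangle+\frac{\beta t_k}2\|Ax_{k+1}+By-b\|^2+\frac12\|y-y_k\|_{D_0}^2\big\},\\
\lambda_{k+1}=\lambda_k+\gamma\beta r_{k+1}.
\end{cases}\tag{1.3}$$
Their $D_0$ may be indefinite and satisfies $D_0+\beta B^\top B\succ0$. Their main result [7, Theorem 3.1] states nonergodic $O(1/K)$ bounds for the objective error and for $\|r_K\|$. Its proof discards the term $-t_k\|y_{k+1}-y_k\|^2_{D_0}$, which can be positive. Proposition 4.2 below shows that, for $m\ge2$, the stated feasibility bound fails whenever $D_0\not\succeq0$.

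Other nonergodic $O(1/K)$ analyses of ADMM use positive semidefinite proximal terms [8, 9, 10]. So does the work of Sun, Yuan, Zhang and Zhao [11], who obtain $O(1/K)$ and $o(1/K)$ rates, also for the KKT residual, by accelerating a fixed-point iteration. Zhang, Liu and Zhang [12] allow indefinite terms in a Halpern-accelerated majorized ADMM. They require the sum of the proximal and majorization matrices to be positive semidefinite, which excludes (1.2) with $\tau<1$ when no smooth term is majorized. The closest nonergodic result with enlarged steps that we know is due to Zhang, Xia and Li [13]. They prove an $O(1/K)$ primal-dual gap for a corrected Chambolle–Pock-type method under a condition corresponding to $\tau>3/4$.

We center the indefinite term at $v_k$ and let it grow with the penalty. For $\alpha\in(0,1]$ and symmetric matrices $P,D_0$, consider
$$\begin{cases}
\tilde\lambda_k=\lambda_k-(1-\alpha)\beta(t_k-1)r_k,\\
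x_{k+1}\in\arg\min_x\big\{f(x)+\langle\tilde\lambda_k,Ax\rangle+\frac{\beta t_k}2\|Ax+Bv_k-b\|^2\big\},\\
y_{k+1}\in\arg\min_y\big\{g(y)+\langle\tilde\lambda_k,By\rangle+\frac{\beta t_k}2\|Ax_{k+1}+By-b\|^2+\frac{t_k}2\|y-v_k\|_P^2+\frac12\|y-y_k\|_{D_0}^2\big\},\\
\lambda_{k+1}=\lambda_k+\alpha\gamma\beta r_{k+1}.
\end{cases}\tag{1.4}$$
The starting point is $(y_0,\lambda_0)$. Throughout, terms multiplied by $t_0-1=0$ are read as zero. The choice $\alpha=1$, $P=0$ gives (1.3). Put $Q=P+\beta B^\top B$. We require one of the following conditions:

- **(C1)** $Q\succeq\frac{1}{2-\alpha}\beta B^\top B$;
- **(C2)** $\alpha=1$ and $Q\succeq\frac34\beta B^\top B$.

For the matrix (1.2), these hold when $\tau\ge1/(2-\alpha)$ and when $\alpha=1$, $\tau\ge3/4$, respectively.

Suppose that a KKT point exists and the subproblems are solvable. Under either condition, we prove the nonergodic $O(1/K)$ rate for $D_0\succeq0$ (Theorem 3.1). For $D_0\succ0$, we prove the rate $o(1/K)$ and convergence of $(Ax_k,y_k,\lambda_k)$ (Theorem 3.2). Thus the $o(1/K)$ rate in objective and feasibility, known from [11] for $\tau\ge1$, is attained for every $\tau>1/2$, and with the standard multiplier update for every $\tau\ge3/4$. Section 4 shows that these ranges are exact when $D_0=0$.

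Several ingredients come from earlier work. The auxiliary sequences and the one-step estimate follow [6, 7]. Corrections of the multiplier by the last residual appear in [9, 14]. Under (C2) the one-step estimate is insufficient, and we combine subgradient inequalities from five consecutive iterates. This is an instance of the multiplier technique of Zames and Falb [15], used for optimization algorithms in [16]. Extra damping as a source of iterate convergence and little-$o$ rates goes back to [17, 18]; see [19] for augmented Lagrangian methods.

## 2. Preliminaries

We use standard facts about subdifferentials and conjugates [20]. For a sequence $(a_k)$, let $Sa_k=a_{k-1}$ and $\Delta a_k=a_k-a_{k-1}$. For symmetric $M$,
$$2\langle M\Delta a_k,a_k\rangle=\Delta\|a_k\|_M^2+\|\Delta a_k\|_M^2.\tag{2.1}$$

**Definition 2.1.** A triple $(x^*,y^*,\lambda^*)$ is a *KKT point* of (1.1) if $-A^\top\lambda^*\in\partial f(x^*)$, $-B^\top\lambda^*\in\partial g(y^*)$ and $Ax^*+By^*=b$.

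**Lemma 2.1.** *Let $f_A(w)=\sup_u\{\langle u,w\rangle-f^*(A^\top u)\}$. If $A^\top u\in\partial f(x)$, then $f_A(Ax)=f(x)$ and $u\in\partial f_A(Ax)$.*

*Proof.* The Fenchel–Young inequality gives $f_A(Ax)\le f(x)$. Its equality case gives $f_A(w)\ge f(x)+\langle u,w-Ax\rangle$ for all $w$. □

The next inequality holds for arbitrary sequences and is the source of the constant $3/4$.

**Lemma 2.2.** *Let $Q\succeq\frac34B^\top B$ and $p(\zeta)=16+3\zeta+2\zeta^2+\zeta^3$. Let $\ell_k\in\mathbb R^m$ and $z_k\in\mathbb R^{n_2}$ be given for all integers $k\le K$, with only finitely many nonzero terms. Put*
$$w_k=\Delta(\ell_k+B\Delta z_k)-Bz_k,\qquad \sigma_k=B^\top\ell_k+Q\Delta z_k,$$
$$T_k=\langle\ell_k,p(S)w_k\rangle+\langle32\sigma_k-10\sigma_{k-1},z_k\rangle.$$
*There is an absolute constant $C_0>0$ such that*
$$\|\ell_K+B\Delta z_K\|^2+\|z_K\|_Q^2\le C_0\sum_{k\le K}T_k.$$

*Proof.* Write $a_k=\Delta\ell_k$ and $c_k=\Delta z_k$. Since $\ker Q\subseteq\ker B$, the vector $\sigma_K$ lies in the range of $Q$. We can therefore extend the sequences by requiring
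$$Qc_{K+1}=\tfrac5{16}\sigma_K,\qquad \ell_k=0\ \text{ and }\ c_{k+1}=\tfrac5{16}c_k\quad(k>K).$$
Then $T_k=0$ for $k>K$, the sequence $z_k$ has a limit $z_\infty$, and all sums below converge absolutely. Summing over $\mathbb Z$ and shifting an index, we obtain
$$\begin{aligned}\sum_kT_k={}&\sum_k\langle\ell_k,p(S)\Delta\ell_k\rangle+\sum_k\big\langle\ell_k,B[p(S)(S^2-2S)+32-10S^{-1}]z_k\big\rangle\\&+\sum_k\langle Qc_k,22z_k-10c_{k+1}\rangle.\end{aligned}\tag{2.2}$$

For $\zeta=e^{-i\omega}$ and $\rho=2\cos\omega$, define
$$F=16+3\rho+3\rho^2+\rho^3,\qquad G=22-10\rho,\qquad N(\zeta)=-10+12\zeta+2\zeta^2+2\zeta^3+\zeta^4.$$
Expanding both sides verifies that
$$2\operatorname{Re}[(1-\zeta)p(\zeta)]=|1-\zeta|^2F,$$
$$p(\zeta)(\zeta^2-2\zeta)+32-10\zeta^{-1}=-(1-\zeta^{-1})(1-\zeta)N(\zeta).$$
Hence the second sum in (2.2) equals $-\sum_k\langle a_k,N(S)Bc_k\rangle$. By (2.1), the third equals
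$$11\|z_\infty\|_Q^2+\sum_k\big(11\|c_k\|_Q^2-10\langle Qc_k,c_{k+1}\rangle\big).$$
With $\hat a=\sum_k a_k\zeta^k$ and $\hat c=\sum_k c_k\zeta^k$, Parseval's identity gives
$$2\sum_kT_k=22\|z_\infty\|_Q^2+\frac1{2\pi}\int_{-\pi}^{\pi}\Big(F\|\hat a\|^2-2\operatorname{Re}\langle\hat a,NB\hat c\rangle+G\|\hat c\|_Q^2\Big)d\omega.$$

Since $\|B\hat c\|^2\le\frac43\|\hat c\|_Q^2$, the integrand is at least the quadratic form in $(\|\hat a\|,\|\hat c\|_Q)$ with matrix
$$M=\begin{pmatrix}F&-2|N|/\sqrt3\\-2|N|/\sqrt3&G\end{pmatrix}.$$
For $\rho\in[-2,2]$ we have $F=15+(1+\rho)^3\in[14,42]$ and $G\in[2,42]$. Moreover,
$$FG=352-94\rho+36\rho^2-8\rho^3-10\rho^4,\qquad |N|^2=221-66\rho+46\rho^2-8\rho^3-10\rho^4.$$
Using $4\rho^2-6\rho+3\ge\frac34$, we find
$$\det M=\tfrac23(\rho+2)\big[5(\rho+2)(\rho-2)^2+4\rho^2-6\rho+3\big]\ge\tfrac12(\rho+2)=\tfrac12|1+\zeta|^2.$$
As $0<\operatorname{tr}M\le84$, the smallest eigenvalue of $M$ is at least $|1+\zeta|^2/168$. A second use of Parseval's identity yields
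$$2\sum_{k\le K}T_k\ge22\|z_\infty\|_Q^2+\frac1{168}\sum_k\big(\|a_k+a_{k-1}\|^2+\|c_k+c_{k-1}\|_Q^2\big).$$
Up to absolute constants, the right side bounds $\|\ell_K\|^2$, $\|c_K\|_Q^2$ and $\|z_K\|_Q^2$, because
$$\ell_K=-(a_{K+2}+a_{K+1}),\qquad c_{K+1}=\tfrac{16}{21}(c_{K+2}+c_{K+1}),$$
$$c_K=(c_{K+1}+c_K)-c_{K+1},\qquad z_K=z_\infty-\tfrac{16}{11}c_{K+1}.$$
Together with $\|Bc_K\|^2\le\frac43\|c_K\|_Q^2$, this proves the lemma. □

## 3. Convergence Rate Analysis

Throughout this section, $\gamma\in(0,1)$, $\alpha\in(0,1]$, $(x^*,y^*,\lambda^*)$ is a KKT point, and the subproblems in (1.4) are assumed to have solutions.

In the lemmas and proofs we use the following normalization. Translate the KKT point to the origin, replace $f$ by $f(x^*+\cdot)-f(x^*)+\langle\lambda^*,A\,\cdot\rangle$, and treat $g$ likewise. Then replace $(A,B,\lambda)$ by $(\sqrt\beta A,\sqrt\beta B,\lambda/\sqrt\beta)$. These changes preserve the form of (1.4) and the matrix $Q$. They give
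$$\beta=1,\qquad b=0,\qquad f,g\ge0,\qquad f(0)=g(0)=0.$$
The quantity $h_k=f(x_k)+g(y_k)$ is then the Lagrangian gap of the original problem. That is, it equals the objective error plus $\langle\lambda^*,r_k\rangle$ in the original variables.

Let $d_k=\Delta y_k$, $z_0=y_0$ and $\mu_0=\lambda_0$. For $k\ge1$, define
$$\xi_k=x_{k}+(t_{k-1}-1)\Delta x_k,\qquad z_k=y_k+(t_{k-1}-1)d_k,\qquad R_k=A\xi_k+Bz_k,$$
$$\mu_k=\lambda_k+\alpha(t_k-1)r_k,\qquad \ell_k=\tilde\lambda_{k-1}+t_{k-1}(Ax_k+Bv_{k-1}).$$
We often use the relation $t_k-1=t_{k-1}-\gamma$.

**Lemma 3.1.** *For any symmetric $P,D_0$ and all $k\ge1$,*
$$\mu_k=\lambda_{k-1}+\alpha t_{k-1}r_k,\qquad \lambda_k=\Big(1-\frac\gamma{t_{k-1}}\Big)\lambda_{k-1}+\frac\gamma{t_{k-1}}\mu_k,\tag{3.1}$$
$$\Delta\mu_k=\alpha R_k,\qquad \ell_k=\mu_{k-1}+R_k-B\Delta z_k,\tag{3.2}$$
$$u_k:=-A^\top\ell_k\in\partial f(x_k),\qquad s_k:=-B^\top\ell_k-Q\Delta z_k-D_0d_k\in\partial g(y_k).\tag{3.3}$$

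*Proof.* The multiplier update gives (3.1). The definitions give
$$\Delta z_k=t_{k-1}(y_k-v_{k-1}),\qquad R_k=t_{k-1}r_k-(t_{k-1}-1)r_{k-1},\qquad\tilde\lambda_{k-1}=\mu_{k-1}-(t_{k-1}-1)r_{k-1}.$$
These identities and (3.1) imply (3.2). With the first of them, the optimality conditions of the two subproblems become (3.3). □

Let $\Phi_k=(t_k-1)f(x_k)$, $\Psi_k=(t_k-1)g(y_k)$ and $g_k^*=g^*(s_k)=\langle s_k,y_k\rangle-g(y_k)$. All three are nonnegative. Define
$$E_k=\Phi_k+\Psi_k+\frac1{2\alpha}\|\mu_k\|^2+\frac12\|z_k\|_Q^2+\frac12\|y_k\|_{D_0}^2,\qquad H_k=\gamma h_k+\frac{t_{k-1}}2\|d_k\|_{D_0}^2.$$

**Lemma 3.2.** *If $D_0\succeq0$, then for all $k\ge1$,*
$$E_k+H_k+g_k^*\le E_{k-1}+\frac12\Big(\frac{\|B\Delta z_k\|^2}{2-\alpha}-\|\Delta z_k\|_Q^2\Big).\tag{3.4}$$

*Proof.* The subgradient inequalities give
$$\langle u_k,\xi_k\rangle\ge\Delta\Phi_k+\gamma f(x_k),\qquad\langle s_k,z_k\rangle\ge\Delta\Psi_k+\gamma g(y_k)+g_k^*.\tag{3.5}$$
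By (3.3), the left sides add up to $-\langle\ell_k,R_k\rangle-\langle Q\Delta z_k,z_k\rangle-\langle D_0d_k,z_k\rangle$. By (3.2),
$$\langle\ell_k,R_k\rangle=\frac{\Delta\|\mu_k\|^2}{2\alpha}+\frac{2-\alpha}2\|R_k\|^2-\langle B\Delta z_k,R_k\rangle\ge\frac{\Delta\|\mu_k\|^2}{2\alpha}-\frac{\|B\Delta z_k\|^2}{2(2-\alpha)}.$$
By (2.1),
$$\langle Q\Delta z_k,z_k\rangle=\tfrac12\Delta\|z_k\|_Q^2+\tfrac12\|\Delta z_k\|_Q^2,\qquad\langle D_0d_k,z_k\rangle=\tfrac12\Delta\|y_k\|_{D_0}^2+(t_{k-1}-\tfrac12)\|d_k\|_{D_0}^2.$$
Combining these relations and using $t_{k-1}\ge1$ proves (3.4). □

Under (C2) the last term in (3.4) can be positive. The next lemma shows that the total growth of $E_k$ is nevertheless bounded, uniformly in the starting index.

**Lemma 3.3.** *Let $D_0\succeq0$, and assume (C1) or (C2). Then*
$$E_K+\sum_{k=n+1}^KH_k\le CE_n\qquad(K\ge n\ge0).\tag{3.6}$$
*Here $C=1$ under (C1), and $C$ depends only on $\gamma$ under (C2).*

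*Proof.* Under (C1), sum (3.4). Now assume (C2), and let $C$ denote constants that depend only on $\gamma$.

*Step 1: the first iterations.* The last term of (3.4) is at most
$$\tfrac16\|\Delta z_k\|_Q^2\le\tfrac14\|z_k\|_Q^2+\tfrac12\|z_{k-1}\|_Q^2\le\tfrac12E_k+E_{k-1}.$$
Consequently,
$$E_k+H_k+g_k^*\le4E_{k-1}.\tag{3.7}$$
Put $q=n+4+\lceil2/(1-\gamma)\rceil$. Then (3.7) proves (3.6) for $K\le q$, so let $K>q$. Note that $t_{k-5}\ge3$ for $k>q$.

Apply Lemma 2.2 to the sequences that equal $\ell_k,z_k$ for $n<k\le K$ and vanish for $k\le n$. Since $\alpha=1$, (3.2) gives $\mu_k=\ell_k+B\Delta z_k$. Hence (3.7) bounds $\|\ell_k\|^2$, $\|z_k\|_Q^2$ and $|T_k|$ by $CE_n$ for $n<k\le q$. It follows that
$$C_0^{-1}\big(\|\mu_K\|^2+\|z_K\|_Q^2\big)\le CE_n+\sum_{k=q+1}^KT_k.\tag{3.8}$$
For $k\ge n+3$ we have $w_k=A\xi_k$ and $\sigma_k=-s_k-D_0d_k$. Thus, for $k>q$,
$$-T_k=\langle u_k,p(S)\xi_k\rangle+\langle32s_k-10s_{k-1},z_k\rangle+\langle D_0(32d_k-10d_{k-1}),z_k\rangle.\tag{3.9}$$
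We bound these three terms from below.

*Step 2: the term involving $f$.* Let $(p_0,\dots,p_4)=(16,3,2,1,0)$. Then $p(S)\xi_k=\sum_{i=0}^4\omega_ix_{k-i}$, where $\sum_i\omega_i=22$ and
$$\omega_i=p_it_{k-i-1}-p_{i-1}(t_{k-i-1}-\gamma)\le0\qquad(1\le i\le4).$$
The sign follows from $p_i\le\frac23p_{i-1}$ and $t_{k-i-1}\ge3$. By convexity,
$$\begin{aligned}\langle u_k,p(S)\xi_k\rangle&=22\langle u_k,x_k\rangle+\sum_{i=1}^4|\omega_i|\langle u_k,x_k-x_{k-i}\rangle\\&\ge\sum_{i=0}^4\omega_if(x_{k-i})=p(S)\big(\Delta\Phi_k+\gamma f(x_k)\big)\ge\Delta p(S)\Phi_k+\gamma f(x_k).\end{aligned}$$

*Step 3: the term involving $g$.* Monotonicity of $\partial g$ and the inclusion $y_k\in\partial g^*(s_k)$ give
$$\langle\Delta s_k,z_k\rangle=\langle\Delta s_k,y_k\rangle+(t_{k-1}-1)\langle\Delta s_k,d_k\rangle\ge\Delta g_k^*.$$
Together with (3.5), this yields
$$\langle32s_k-10s_{k-1},z_k\rangle\ge\Delta(22\Psi_k+10g_k^*)+\gamma g(y_k).$$

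*Step 4: the term involving $D_0$.* Put $\eta_k=\langle D_0d_k,y_k\rangle$ and
$$U_k=11\|y_k\|_{D_0}^2+10\eta_k+5t_k\|d_k\|_{D_0}^2\ge6\|y_k\|_{D_0}^2.$$
Since $z_k=y_{k-1}+t_{k-1}d_k$, the last term of (3.9) equals
$$22\eta_k+10\Delta\eta_k+32(t_{k-1}-1)\|d_k\|_{D_0}^2-10t_{k-1}\langle D_0d_{k-1},d_k\rangle.$$
By (2.1) and Young's inequality, this is at least
$$\Delta U_k+(27t_{k-1}-21-5t_k)\|d_k\|_{D_0}^2\ge\Delta U_k+t_{k-1}\|d_k\|_{D_0}^2.$$

*Step 5: summation.* Let
$$V_k=p(S)\Phi_k+22\Psi_k+10g_k^*+U_k\ge\Phi_k+\Psi_k+\|y_k\|_{D_0}^2.$$
Steps 2–4 show that $T_k\le-\Delta V_k-H_k$ for $k>q$, and (3.7) gives $V_q\le CE_n$. Substituting in (3.8), we get
$$C_0^{-1}\big(\|\mu_K\|^2+\|z_K\|_Q^2\big)+V_K+\sum_{k=q+1}^KH_k\le CE_n.$$
The terms $H_k$ with $n<k\le q$ are bounded by (3.7), and (3.6) follows. □

We now state the main results in the original variables.

**Theorem 3.1.** *Let $D_0\succeq0$, and assume (C1) or (C2). With $C$ as in Lemma 3.3, put*
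$$\Lambda=\frac{\|\lambda_0-\lambda^*\|^2}{2\alpha\beta}+\frac12\|y_0-y^*\|_{Q+D_0}^2,\qquad\Gamma=\sqrt{\frac{2C\Lambda}{\alpha\beta}}.$$
*Then, for all $K\ge0$, the iterates of (1.4) satisfy*
$$\|Ax_{K+1}+By_{K+1}-b\|\le\frac{2\Gamma}{1+K(1-\gamma)},$$
$$-\frac{2\Gamma\|\lambda^*\|}{1+K(1-\gamma)}\le f(x_{K+1})+g(y_{K+1})-f(x^*)-g(y^*)\le\frac{2\Gamma\|\lambda^*\|+C\Lambda}{1+K(1-\gamma)}.$$

*Proof.* In the normalized variables, $E_0=\Lambda$. Lemma 3.3 gives
$$0\le t_Kh_{K+1}\le E_{K+1}+H_{K+1}\le C\Lambda,\qquad\|\mu_k\|\le\sqrt{2\alpha C\Lambda}.$$
By (3.1), $\lambda_k$ is a convex combination of $\mu_0,\dots,\mu_k$. Therefore
$$\alpha t_K\|r_{K+1}\|=\|\mu_{K+1}-\lambda_K\|\le2\sqrt{2\alpha C\Lambda}.$$
Undoing the scaling gives the feasibility bound. The objective bounds follow because the original objective error equals $h_{K+1}-\langle\lambda^*,r_{K+1}\rangle$. □

The little-$o$ rate requires one more estimate.

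**Lemma 3.4.** *Let $D_0\succ0$, and assume (C1) or (C2). Then*
$$\sum_{k\ge1}\big(h_k+t_{k-1}\|d_k\|^2+t_{k-1}\|r_k\|^2\big)<\infty.$$

*Proof.* The first two terms are summable by Lemma 3.3, which also bounds $\|y_k\|$ and $\|z_k\|_Q$. For the third, we start from
$$0\le\langle u_k,x_k\rangle+\langle s_k,y_k\rangle=-\langle\ell_k,r_k\rangle-\langle Q\Delta z_k+D_0d_k,y_k\rangle.\tag{3.10}$$
We have
$$\ell_k=\lambda_{k-1}+t_{k-1}r_k-(1-\alpha)(t_{k-1}-1)r_{k-1}-B\Delta z_k.$$
The multiplier update and Young's inequality give
$$\begin{aligned}
\langle\lambda_{k-1},r_k\rangle&=\tfrac1{2\alpha\gamma}\Delta\|\lambda_k\|^2-\tfrac{\alpha\gamma}2\|r_k\|^2,\\
-(t_{k-1}-1)\langle r_{k-1},r_k\rangle&\ge\tfrac12\Delta\big[(t_k-1)\|r_k\|^2\big]-t_{k-1}\|r_k\|^2,\\
-\langle B\Delta z_k,r_k\rangle&\ge-\tfrac\alpha4t_{k-1}\|r_k\|^2-\|B\Delta z_k\|^2/(\alpha t_{k-1}).
\end{aligned}$$
With $e_k=z_k-y_k$, we also have
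$$\langle Q\Delta z_k+D_0d_k,y_k\rangle\ge\Delta\big[\tfrac12\|y_k\|_{Q+D_0}^2+\langle Qe_k,y_k\rangle\big]-\langle Qe_{k-1},d_k\rangle.$$
Inserting these relations in (3.10) gives
$$\frac\alpha4t_{k-1}\|r_k\|^2\le-\Delta L_k+\frac{\|B\Delta z_k\|^2}{\alpha t_{k-1}}+\langle Qe_{k-1},d_k\rangle,\tag{3.11}$$
where
$$L_k=\frac{\|\lambda_k\|^2}{2\alpha\gamma}+\frac{1-\alpha}2(t_k-1)\|r_k\|^2+\frac12\|y_k\|_{Q+D_0}^2+\langle Qe_k,y_k\rangle$$
is bounded below.

Since $e_{k-1}=(t_{k-2}-1)d_{k-1}$ and $\Delta z_k=t_{k-1}d_k-e_{k-1}$, the last two terms of (3.11) are $O(t_{k-1}\|d_k\|^2+t_{k-2}\|d_{k-1}\|^2)$. They are therefore summable, and summing (3.11) completes the proof. □

**Theorem 3.2.** *Let $D_0\succ0$, and assume (C1) or (C2). Then the iterates of (1.4) satisfy*
$$|f(x_K)+g(y_K)-f(x^*)-g(y^*)|=o(1/K),\qquad\|Ax_K+By_K-b\|=o(1/K).$$
*Moreover, $(y_k,\lambda_k)$ converges to some $(\bar y,\bar\lambda)$, and $Ax_k\to b-B\bar y$. For every cluster point $\bar x$ of $(x_k)$, the triple $(\bar x,\bar y,\bar\lambda)$ is a KKT point. In particular, if $A$ has full column rank, the whole sequence converges to a KKT point.*

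*Proof.* First suppose that $A$ has full column rank. Put
$$\varepsilon_k=t_{k-1}h_k+t_{k-1}^2\big(\|d_k\|^2+\|r_k\|^2\big).$$
By Lemma 3.4, $\sum_{k\ge2}(\varepsilon_k+\varepsilon_{k-1})/t_{k-1}<\infty$. Since $\sum_k1/t_k=\infty$, there is a subsequence along which $\varepsilon_k+\varepsilon_{k-1}\to0$. The iterates are bounded, so we may also assume that $(x_k,y_k,\lambda_k)\to(\bar x,\bar y,\bar\lambda)$ along it.

Along this subsequence, $z_k\to\bar y$, $\mu_k\to\bar\lambda$, $\Delta z_k\to0$ and $R_k\to0$. By (3.2) and (3.3), $\ell_k\to\bar\lambda$ and $s_k\to-B^\top\bar\lambda$. Subdifferentials have closed graphs and $r_k\to0$, so $(\bar x,\bar y,\bar\lambda)$ is a KKT point.

In the present normalization, the energy associated with this new KKT point is
$$\bar E_k=(t_k-1)\big(h_k+\langle\bar\lambda,r_k\rangle\big)+\frac{\|\mu_k-\bar\lambda\|^2}{2\alpha}+\frac12\|z_k-\bar y\|_Q^2+\frac12\|y_k-\bar y\|_{D_0}^2.$$
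Each of its four terms is nonnegative, and $\bar E_k\to0$ along the subsequence. Lemma 3.3 applies to every KKT point, so $\bar E_K\le C\bar E_n$ for all $K\ge n$. Hence $\bar E_k\to0$ along the whole sequence.

It follows that $y_k\to\bar y$, $Bz_k\to B\bar y$, $\mu_k\to\bar\lambda$ and $h_k+\langle\bar\lambda,r_k\rangle=o(1/k)$. The second identity in (3.1) and $\sum_k1/t_k=\infty$ give $\lambda_k\to\bar\lambda$. The first identity then gives $t_{k-1}r_k\to0$. This proves both rates and the convergence of $x_k$. By (3.2), we also have $\ell_k\to\bar\lambda$.

For general $A$, Lemma 2.1 and (3.3) show that $(Ax_k,y_k,\lambda_k)$ is generated by (1.4) for the problem in which $(f,A)$ is replaced by $(f_A,I)$. That problem has the KKT point $(Ax^*,y^*,\lambda^*)$, and the objective values, residuals and $\ell_k$ are unchanged. The first case therefore gives the rates and the limits. The assertion about cluster points follows from $\ell_k\to\bar\lambda$ and $-A^\top\ell_k\in\partial f(x_k)$. □

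The next consequence improves the $O(1/\sqrt K)$ iterate rate in [7, Theorem 3.2] and treats the two blocks separately.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, if $f$ is strongly convex, then $\|x_K-x^*\|=o(1/\sqrt K)$ and $\sum_k\|x_k-x^*\|^2<\infty$. The same holds for $y_k$ if $g$ is strongly convex.*

*Proof.* If $f$ has modulus $\iota>0$, then $\frac\iota2\|x_k-x^*\|^2\le h_k$. The sequence $h_k$ is summable by Lemma 3.4 and is $o(1/k)$ by Theorem 3.2. The argument for $g$ is identical. □

## 4. Examples and Sharpness

Let $B\ne0$, take $P$ as in (1.2) with $\tau>0$, and let $D_0=\delta I$ with $\delta\ge0$. With $L=\tau\beta\|B\|^2$, the $y$-step of (1.4) is a single proximal evaluation:
$$y_{k+1}=\operatorname{prox}_{g/(Lt_k+\delta)}\left(\frac{Lt_kv_k+\delta y_k-B^\top\big[\tilde\lambda_k+\beta t_k(Ax_{k+1}+Bv_k-b)\big]}{Lt_k+\delta}\right).$$
For the LASSO model this is soft thresholding, and the rates apply to the thresholded iterates themselves. If $\tau<1$, the total proximal matrix $t_kP+D_0$ has a negative eigenvalue of the same order as the penalty for all large $k$.

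The first example bounds the admissible indefiniteness of $P$. It adapts the linear examples for unaccelerated methods in [3, 4]; the constant $(2+\alpha)/4$ appears in [4].

**Proposition 4.1.** *Let $D_0=0$, and suppose that some vector $e$ satisfies*
$$0<\|e\|_Q^2\le\tfrac{2+\alpha}4\beta\|Be\|^2.$$
*Then there are $f,g,b$ admitting a KKT point, and a starting point, such that $\|r_k\|$ in (1.4) is not $o(1/k)$. If the second inequality is strict, $\|r_k\|$ grows exponentially along a subsequence.*

*Proof.* Normalize $\beta=1$ and $\|Be\|=1$, and put $a=\|e\|_Q^2$. Let $b=0$, and let $f$ and $g$ be the indicator functions of $\{0\}$ and $\mathbb Re$. The origin is a KKT point. Take $y_0\in\mathbb Re$ and $\lambda_0\in\mathbb RBe$, and identify vectors with their coordinates on these lines. Lemma 3.1 becomes
$$a\Delta z_k=-\mu_{k-1}-z_{k-1},\qquad\Delta\mu_k=\alpha z_k.$$
The characteristic polynomial is $\chi(\eta)=a(\eta-1)^2+(1+\alpha)\eta-1$, and $\chi(-1)=4a-2-\alpha\le0$. Hence $\chi$ has a root $\eta\le-1$, with $\eta<-1$ in the strict case.

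The starting point $y_0=1$, $\lambda_0=\alpha\eta/(\eta-1)$ gives $z_k=\eta^k$. Since $r_k=y_k$, the definition of $z_k$ yields
$$t_{k-1}\big(|r_k|+|r_{k-1}|\big)\ge|\eta|^k\qquad(k\ge2).$$
Both claims follow. □

Apply this to (1.2) with $D_0=0$ and $e$ a leading right singular vector of $B$. Together with Theorem 3.1, it gives two exact statements.

- For $\alpha=1$, the $O(1/K)$ rate holds on all problems with a KKT point and solvable subproblems if and only if $\tau\ge3/4$.
- Some $\alpha\in(0,1]$ gives this guarantee if and only if $\tau>1/2$. One may take $\alpha=\min\{1,2-1/\tau\}$.

The case $\alpha=1$, $\tau=3/4$ also shows that $D_0\succ0$ cannot be replaced by $D_0\succeq0$ in Theorem 3.2.

The second example shows that the restriction $D_0\succeq0$ is necessary for a uniform bound for (1.3).

**Proposition 4.2.** *Let $m\ge2$, $D_0+\beta B^\top B\succ0$ and $D_0\not\succeq0$. For every $M>0$ there are $A,f,g$, with $b=0$ and KKT point $(0,0,0)$, and a starting point with $y_0=0$ and $\|\lambda_0\|=1$, such that the iterates of (1.3) satisfy $t_K\|r_{K+1}\|>M$ for some $K$.*

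For such data, [7, Theorem 3.1] asserts that $t_K\|r_{K+1}\|\le4/\beta$ for all $K$.

*Proof.* The example is homogeneous in the starting point, so we may normalize $\beta=1$. Choose $e$ with $\|Be\|=1$ and $\delta:=-\|e\|_{D_0}^2\in(0,1)$. For small $\epsilon>0$, choose orthonormal vectors $a,a'$ with $Be=\sqrt{1-\epsilon^2}\,a+\epsilon a'$.

Let $A$ be the single column $a$, let $f=0$, let $g$ be the indicator function of $\mathbb Re$, and let $\lambda_0=a'$. Both subproblems have unique solutions. Identify $y_k,z_k$ with their coordinates along $e$, and put $\nu_k=\langle a',\mu_k\rangle$. Lemma 3.1 gives $\langle a,\ell_k\rangle=0$ and
$$\Delta\nu_k=\epsilon z_k,\qquad(1-\epsilon^2)\Delta z_k=-\epsilon\nu_k+\delta d_k,\qquad\nu_0=1,\quad z_0=y_0=0.\tag{4.1}$$
Also $\|r_k\|\ge\epsilon|y_k|$. Suppose, for a contradiction, that $\epsilon t_{k-1}|y_k|\le M$ for all $k\ge1$ and all small $\epsilon$.

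*Passage to a limit.* Put $\kappa=1-\gamma$ and $Z_k=\max_{j\le k}|z_j|$. Since $y_k$ is a convex combination of $z_1,\dots,z_k$, summing (4.1) gives
$$(1-\epsilon^2-\delta)Z_k\le\epsilon\sum_{j=1}^k|\nu_j|,\qquad|\nu_k|\le1+\epsilon\sum_{j=1}^kZ_j.$$
By the discrete Gronwall inequality, $\nu_k=O(1)$ and $Z_k=O(\epsilon k)$ on bounded ranges of $\epsilon k$, uniformly for small $\epsilon$. As $t_{k-1}\ge\kappa k$, we get $d_k=(z_k-y_{k-1})/t_{k-1}=O(\epsilon)$. By (4.1), $\Delta z_k$ and $\Delta\nu_k$ are also $O(\epsilon)$.

The piecewise linear interpolants with nodes $s=\epsilon k$ thus have a locally uniform limit $(\nu,z,y)$ along a sequence $\epsilon\to0$. Summing (4.1) and the identity $z_k=\Delta(\kappa ky_k)+\gamma y_k$, and passing to the limit, we obtain
$$\nu(s)=1+\int_0^sz,\qquad z(s)=\delta y(s)-\int_0^s\nu,\qquad\kappa sy(s)=\int_0^s(z-\gamma y).\tag{4.2}$$
Our supposition gives $\kappa s|y(s)|\le M$.

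*Growth of the limit.* Put $V=\nu^2+z^2-\delta y^2$ and $W=\nu+i(z-\delta y)$. For $s>0$, (4.2) gives
$$V'=\frac{2\delta(z-y)^2}{\kappa s},\qquad W'=-iW+\delta y,\qquad(\kappa sy)'=\operatorname{Im}W+O(1/s).$$
In particular, $V\ge V(0)=1$, and $W(s+u)=e^{-iu}W(s)+O(1/s)$ uniformly for $u\in[0,2\pi]$.

Integrating the last displayed relation over a suitable interval of length $\pi$ in $[s,s+2\pi]$ gives $2|W(s)|\le2M+O(1/s)$. Hence $W$ is bounded, and so is $V=|W|^2+O(1/s)$. On the other hand, $V\ge1$ implies that
$$\int_s^{s+\pi}(z-y)^2=\frac\pi2|W(s)|^2+O(1/s)\ge1$$
for large $s$. The formula for $V'$ then gives $V(s)\to\infty$, a contradiction. □

## 5. Conclusions

In the accelerated ADMM, the effect of an indefinite proximal term depends on where it is centered. Centered at the last iterate, as in (1.3), it destroys the uniform $O(1/K)$ bound when $m\ge2$. Centered at the extrapolated point, it preserves that bound for all linearization factors $\tau\ge3/4$, and for all $\tau>1/2$ with a suitably under-relaxed multiplier. Both ranges are exact for $D_0=0$. Any $D_0\succ0$ improves the rate to $o(1/K)$ and gives convergence of $(Ax_k,y_k,\lambda_k)$.

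We have not optimized the constant $C$ under (C2), and we prove no rate for the KKT residual. For a fixed $\alpha\in(0,1)$ and $D_0=0$, the exact threshold lies between $(2+\alpha)/4$ and $1/(2-\alpha)$ and is not determined here.
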